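\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=20mm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{deff}{Definition}
\newtheorem{nota}{Notation}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E\,}
\newcommand{\1}{\mathbf 1}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\ka}{\varkappa}
\newcommand{\eps}{\varepsilon}
\newcommand{\oF}{\overline F}
\newcommand{\tS}{\widetilde S}
\newcommand{\tz}{\widetilde\zeta}
\newcommand{\fin}{\hfill$\triangleright$}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{\bf Asymptotically sharp bounds for the rate of convergence of regenerative processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

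\begin{document}
\maketitle

\begin{abstract}
Consider a non-delayed regenerative process whose cycle length has mean $\mu$ and tail at most $M(\mu/x)^K$, where $K,M>1$. Suppose that the cycle law shares mass at least $\ka$ with its equilibrium law. We bound the total variation distance to stationarity in terms of these data and find the worst case as $\ka\to0$, with $K,M$ fixed. Uniformly in $p\in(0,1/2]$, the worst-case time to reach distance $p$ is asymptotic to
$\mu\max\{H^{-1}(p)\ka^{-3},(M/((K-1)p))^{1/(K-1)}\}$,
where $H(s)$ is the distance between a normal law of variance $s/12$ taken modulo 1 and the uniform law. If instead $\EE e^{\alpha\zeta/\mu}\le M$ for the cycle length $\zeta$, with fixed $\alpha>0$ and $M>e^\alpha$, the worst-case exponential rate is asymptotic to $\pi^2\ka^3/(6\mu)$.
\end{abstract}

\section{Introduction}

This paper asks how slowly a regenerative process can approach its stationary regime when only a few numerical characteristics of its cycle are known. This is the usual situation in queueing theory.

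\begin{deff}
A measurable process $(X_t,\,t\ge0)$ is \emph{regenerative} if there are random times $0\le\theta_0<\theta_1<\dots$ for which the cycles
$$
\big(\zeta_n,\ (X_{\theta_{n-1}+x},\,0\le x<\zeta_n)\big),\qquad \zeta_n=\theta_n-\theta_{n-1},\quad n\ge1,
$$
are i.i.d.\ and independent of $\theta_0$. It is \emph{non-delayed} if $\theta_0=0$.
\end{deff}

Let $F$ be the law of $\zeta=\zeta_1$, $\oF=1-F$ its tail and $\mu$ its mean. Write $\mathscr P_t$ for the law of $X_t$ and
$\mathscr P(A)=\mu^{-1}\EE\int_0^{\zeta}\1(X_{\theta_0+x}\in A)\ud x$ for the stationary law. Our standing assumption is
\begin{equation}\tag{$*$}
\mu<\infty,\qquad \ka(F):=\int_0^\infty\min\{F'(x),\oF(x)/\mu\}\ud x>0 .
\end{equation}
The second condition just says that $F$ has an absolutely continuous component.

The orders of convergence under $(*)$ are classical. For a non-delayed process, a finite moment of order $K>1$ gives $\|\mathscr P_t-\mathscr P\|_{TV}=O(t^{1-K})$, and a finite exponential moment gives some exponential rate; see \cite{Kal,Lin,Tho}. For a fixed $F$, Rogozin \cite{Rog76} identified the integrated tail as the leading correction to the renewal measure. Kartashov obtained explicit power estimates for certain classes of laws \cite{Kar79} and a renewal theorem that is uniform over a class \cite{Kar80}.

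Our starting point is Theorem~1 of Zverkina \cite{Z16}, which proposes bounds depending on $\ka(F)$ and on moments. Explicit bounds in terms of other data are also known. The polynomial bounds of \cite{Z17} assume $K\ge2$ and use the overlaps of $F$ with a whole family of residual-life laws; this approach is continued in \cite{KZ}. Bardet, Christen and Fontbona \cite{BCF} give exponential bounds when $F$ has a uniform component. Both \cite{Z17} and \cite{BCF} point out that their bounds are not optimal.

We keep the data of \cite{Z16} and determine the best bound that they allow as $\ka\to0$, constants included. The time scale is $\mu\ka^{-3}$, and on this scale the worst case is Brownian motion on a circle. The bound holds for all $t$, and for heavy tails it passes into the integrated tail with coefficient exactly one. We have not found this worst-case profile or the constant $\pi^2/6$ in earlier work. Our lower bounds also show that the rates given in \cite{Z16} need correction (Remark~\ref{corr}).

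\section{Notation and main results}

The number $\ka(F)$ does not depend on the unit of time, so \emph{we take $\mu=1$} unless we say otherwise. For general $\mu$, replace $t$ by $t/\mu$ and $\zeta$ by $\zeta/\mu$.

\begin{nota}
Put $\dist(Y,Y')=\sup_A|\PP\{Y\in A\}-\PP\{Y'\in A\}|$, which is half of the total variation norm. Let $\tz$ have density $\oF$ on $[0,\infty)$ and be independent of all other variables. Put $Q(t)=\PP\{\tz>t\}$. Let $B_t$ be the time since the last renewal in the non-delayed renewal process, and set
$$
d(t)=\dist(B_t,\tz)\quad(t\ge0),\qquad d(t)=1\quad(t<0).
$$
\fin
\end{nota}

\begin{rem}\label{red}
The process $B_t$ is Markov and the law of $\tz$ is invariant for it, so $d$ is nonincreasing. Since $B_t\le t$, we have $d(t)\ge Q(t)$. For $g(x)=\PP\{X_{\theta_0+x}\in A\mid\zeta>x\}$ we have $\PP\{X_{\theta_0+t}\in A\}=\EE g(B_t)$ and $\mathscr P(A)=\EE g(\tz)$. Hence every regenerative process satisfies
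\begin{equation}\label{reg}
\|\mathscr P_t-\mathscr P\|_{TV}\le2\,\EE d(t-\theta_0),
\end{equation}
with equality for $X_t=B_t$. It is therefore enough to study $d$.\fin
\end{rem}

\begin{nota}
Put $\gamma=\pi^2/6$. Let $H(s)$ be the distance $\dist$ between a normal variable of variance $s/12$ taken modulo 1 and a uniform variable on $\mathbb T=\mathbb R/\mathbb Z$. Thus $H(0)=1$ and
$$
H(s)=\int_0^1\Big|\sum_{j\ge1}e^{-\gamma j^2s}\cos2\pi jx\Big|\ud x\quad(s>0),\qquad H(s)\sim\frac2\pi e^{-\gamma s}\quad(s\to\infty).
$$
\fin
\end{nota}

\begin{rem}
The function $H$ is continuous. It is strictly decreasing, because wrapped normal densities are bounded away from zero. Moreover,
\begin{equation}\label{H}
H(s)\ge\tfrac12e^{-\gamma s};\qquad H(e^{-u}s)\le H(s)+u/4\quad(u\ge0);\qquad H(s)\ge1-2\delta\quad(s\le\delta^3).
\end{equation}
The first inequality comes from the test function $\cos2\pi x$. The second holds because the derivative of the $N(0,v)$ density with respect to $\log v$ has $L^1$ norm $\frac12\EE|N(0,1)^2-1|\le\frac12$. The third is Chebyshev's inequality for the arc $[-\delta/2,\delta/2]$.\fin
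\end{rem}

\begin{nota}
For $K>1$ and $M\ge1$ consider the condition
\begin{equation}\tag{P}
\oF(x)\le Mx^{-K}\quad\text{for all }x>0 .
\end{equation}
It holds in particular when $\EE\zeta^K\le M$. For $0<\delta\le1/10$ put
$$
k=K-1,\qquad c_K=1-2^{-2k/3},\qquad b=b(\delta)=\max\big\{\delta^{-1},\ (2Mc_K^{-3/2}\delta^{-6})^{1/k}\big\}.
$$
\fin
\end{nota}

\begin{thm}\label{main}
Let $\mu=1$, $0<\ka\le\ka(F)$ and $0<\eps<1$.

\textbf{1.} If {\rm(P)} holds, $0<\delta\le1/10$ and $\ka\le b(\delta)^{-15}$, then for all $t\ge0$
$$
d(t)\le H(\ka^3t)+12\delta .
$$

\textbf{2.} There is $\ka_0(K,M,\eps)>0$ such that, if {\rm(P)} holds and $\ka\le\ka_0$, then for all $t>0$
$$
Q(t)\le d(t)\le Q(t)+\eps t^{1-K}+(1+\eps)H\big((1-\eps)\ka^3t\big).
$$

\textbf{3.} For $\alpha>0$ there is $\ka_0(\alpha,M,\eps)>0$ such that, if $\EE e^{\alpha\zeta}\le M$ and $\ka\le\ka_0$, then for all $t\ge0$
$$
d(t)\le(1+\eps)H\big((1-\eps)\ka^3t\big).
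$$
\end{thm}

Since $\ka$ is only a lower bound for $\ka(F)$, no law is excluded by the thresholds: one may take $\ka=\min\{\ka(F),\ka_0\}$. The thresholds can be computed from the proof. They are very conservative, and we claim no numerical efficiency when $\ka(F)$ is moderate.

\begin{thm}\label{sharp}
\textbf{1.} For $0<\eps<1$ and all sufficiently small $\ka$ there is a law $F$ on $(0,1+\eps]$ with $\mu=1$ and $\ka(F)\ge\ka$ such that
$$
d(t)\ge(1-\eps)H\big((1+\eps)\ka^3t\big)\quad\text{for all }t\ge0 .
$$

\textbf{2.} Fix $K>1$ and $M>1$. Let $t_\ka(p)$ be the supremum of $\inf\{t:d(t)\le p\}$ over all laws with $\mu=1$ and $\ka(F)\ge\ka$ that satisfy {\rm(P)}. Then, as $\ka\to0$, uniformly in $p\in(0,1/2]$,
$$
t_\ka(p)=(1+o(1))\max\left\{\frac{H^{-1}(p)}{\ka^3},\ \left(\frac{M}{(K-1)p}\right)^{1/(K-1)}\right\}.
$$
\end{thm}

\begin{rem}
Over the class in Theorem~\ref{sharp}.2, the two theorems give $\sup_Fd(s\ka^{-3})\to H(s)$ as $\ka\to0$, for every $s>0$. For any fixed $\ka$ they give $d(t)=Q(t)+o(t^{1-K})$ as $t\to\infty$, uniformly over that class. If (P) is replaced by $\EE e^{\alpha\zeta}\le M$ with $M>e^\alpha$, the best exponential rate valid for the whole class is $(\pi^2/6+o(1))\ka^3$.\fin
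\end{rem}

\begin{rem}\label{corr}
The first statement of \cite[Theorem 1]{Z16}, read with the exponent produced by its proof, asserts the order $t^{-K}$ when $\EE\zeta^K<\infty$. This contradicts $d\ge Q$ for a Pareto law with index in $(K,K+1)$. The proof of the second statement allows every rate $a$ with $\int e^{ax}\ud\Psi(x)<1$, where $\Psi\le F$ is a measure of mass $1-\ka(F)$. For the laws in Theorem~\ref{sharp}.1 this would allow $a=\ka/2$, whereas their rate is at most $(1+\eps)\gamma\ka^3$. We use no result of \cite{Z16}.\fin
\end{rem}

\section{Idea of the proof of Theorem \ref{main}}

We compare the renewal process with its stationary version after the same Poisson number of cycles. Among $\tau$ cycles, about $\ka\tau$ come from the common part of the two laws. Modulo a period, a rearrangement inequality shows that these cycles mix at least as fast as uniform steps on an arc of relative length about $\ka$. This produces the variance $\ka^3\tau/12$. A small fraction of the remaining cycles carries the estimate from the circle to the line. The three lemmas of this section provide these tools.

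\subsection{Passing to a random walk}

Let $S_\tau$ be the sum of a Poisson number, with mean $\tau$, of independent copies of $\zeta$. Put
$$
\tS_\tau=S_\tau+\tz,\qquad \rho(\tau)=\dist(S_\tau,\tS_\tau),
$$
and let $\Delta_\tau$ be the law of $S_\tau$ minus the law of $\tS_\tau$. The measure $|\Delta_\tau|$ has mass $2\rho(\tau)$ and is at most the sum of the two laws. In particular, $|\Delta_\tau|(x,\infty)\le2\PP\{\tS_\tau>x\}$.

\begin{lem}\label{walk}
For $t\ge0$ and $\tau>0$,
\begin{align}
d(t)&\le\PP\{\tS_\tau>t\}+\rho(\tau),\label{one}\\
d(t)&\le\PP\{\tS_\tau>t\}+\int_{[0,t]}d(t-x)\,|\Delta_\tau|(\mathrm dx).\label{two}
\end{align}
\end{lem}

\begin{proof}
Fix a Borel set $A$ and put $g(t)=\PP\{B_t\in A\}$, $\bar g=\PP\{\tz\in A\}$. We may view $S_\tau$ as a renewal epoch, with an independent index, of the non-delayed process, and $\tS_\tau$ as such an epoch of the stationary process. Conditioning on these epochs gives
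$$
g(t)-\bar g\le\int_{[0,t]}g(t-x)\,\Delta_\tau(\mathrm dx)+\PP\{S_\tau>t\}.
$$
The integral is at most $\rho(\tau)$, and the supremum over $A$ gives \eqref{one}. For \eqref{two}, write $g=(g-\bar g)+\bar g$ under the integral, and use $\bar g\le1$ and $\Delta_\tau[0,t]=\PP\{\tS_\tau>t\}-\PP\{S_\tau>t\}\ge0$.
\end{proof}

\subsection{Rearrangement on the circle}

For $L>0$, let $\dist_L(Y)$ be the distance between $Y/L$ modulo 1 and a uniform variable on $\mathbb T$. Adding an independent summand to $Y$ does not increase it.

We use the Riesz--Sobolev inequality on the circle (Baernstein \cite{Bae}; see also \cite[(1.8)]{CI}). It states that for nonnegative measurable $f,g,h$ on $\mathbb T$,
\begin{equation}\label{RS}
\int h\,(f*g)\le\int h^\star(f^\star*g^\star),
\end{equation}
where $\star$ denotes the symmetric decreasing rearrangement. The principle that uniform summands are extremal under a density bound goes back to Rogozin \cite{Rog87}; it is treated by rearrangement in \cite{JL,MMX}.

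\begin{lem}\label{circle}
Let $Y_1,\dots,Y_n$ be independent, and let each $Y_i/L$ modulo $1$ have a density bounded by $1/w$, where $0<w\le1$. Then
$$\dist_L(Y_1+\dots+Y_n)\le H(nw^2)+n^{-1/2}.$$
\end{lem}

\begin{proof}
Let $u$ be the uniform density on the centred arc of length $w$, and let $u_m$ be its $m$-th convolution power. Convolution preserves symmetric decreasing functions on $\mathbb T$: this is clear for indicators of centred arcs, and follows in general by superposition. Let $A^\star$ be the centred arc with the same measure as $A$. Write $f\prec u_m$ if $\int_Af\le\int_{A^\star}u_m$ for all $A$. By superposition again, this implies $\int f^\star\psi\le\int u_m\psi$ for every symmetric decreasing $\psi\ge0$.

Every probability density $g\le1/w$ satisfies $g\prec u$. If also $f\prec u_m$, then \eqref{RS} gives
$$
\int_Af*g\le\int f^\star(g^\star*\1_{A^\star})\le\int u_m(g^\star*\1_{A^\star})=\int g^\star(u_m*\1_{A^\star})\le\int_{A^\star}u_{m+1}.
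$$
By induction, $\dist_L(\sum Y_i)$ is at most the distance from $u_n$ to the uniform law.

Now $u_n$ is the density of $w\sqrt{n/12}\,W$ modulo 1, where $W=n^{-1/2}\sum U_i$ and the $U_i$ are independent and uniform on $[-\sqrt3,\sqrt3]$. We compare $W$ with a standard normal $Z$ by the Stein kernel argument of \cite{CPU}. Integration by parts gives $\EE Wf(W)=\EE Vf'(W)$ with $V=\sum(3-U_i^2)/(2n)$. Here $\EE V=1$ and $\Var V=1/(5n)$. The equation $f'(x)-xf(x)=\1_A(x)-\PP\{Z\in A\}$ has a solution with $|f'|\le2$ \cite[Lemma 2.4]{CGS}. Hence $\dist(W,Z)\le2\EE|1-V|\le n^{-1/2}$.
\end{proof}

\subsection{From the circle to the line}

The law $F$ need not be close to any lattice, so no period is given in advance. The next lemma shows that a suitable value of $\zeta$ itself can serve as the period.

\begin{lem}\label{lift}
Let $r,\ell,\sigma>0$, and let $I\subset[r,\infty)$ be an interval with $F(I)>0$. Let $Y$, $\tz$, $S_\sigma$ be independent, and suppose that $\dist_L(Y)+\dist_L(Y+\tz)\le\beta$ for every $L\in I$. Then
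$$
\dist(Y+S_\sigma,\,Y+\tz+S_\sigma)\le\beta+\frac{2\Var Y}{\ell^2}+Q(\ell)+\frac{3\ell}{2r\sqrt{\sigma F(I)}} .
$$
\end{lem}

\begin{proof}
Fix $A$ and put $h(x)=\PP\{x+S_\sigma\in A\}$. We first derive the standard reverse Poincar\'e inequality
\begin{equation}\label{RP}
\int\big(h(x+y)-h(x)\big)^2F(\mathrm dy)\le\frac1{4\sigma}\quad\text{for every }x.
\end{equation}
Let $f(y)=h(x+y)-h(x)$, and let $\Sigma$ be the sum of $f$ over the summands of $S_\sigma$. Then $\Var\Sigma=\sigma\int f^2\ud F$. Conditioning on the number of summands gives
$$\EE\big[\1_A(x+S_\sigma)\Sigma\big]=\sigma\int f(y)h(x+y)F(\mathrm dy).$$
So the covariance of $\1_A(x+S_\sigma)$ and $\Sigma$ also equals $\sigma\int f^2\ud F$. An indicator has variance at most $1/4$, and the Cauchy--Schwarz inequality yields \eqref{RP}.

Put $J=[\EE Y-\ell,\EE Y+2\ell]$. By \eqref{RP}, the average of $|h(x+L)-h(x)|$ over $L$ with law $F(\,\cdot\mid I)$ is at most $1/(2\sqrt{\sigma F(I)})$. By Fubini's theorem, some $L\in I$ satisfies
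\begin{equation}\label{per}
\int_J|h(x+L)-h(x)|\ud x\le\frac{3\ell}{2\sqrt{\sigma F(I)}} .
\end{equation}
Let $h^+(z)$ and $h^-(z)$ be the maximum and the minimum of $h$ on $J\cap(z+L\mathbb Z)$, both being 0 if this set is empty. These functions are $L$-periodic, take values in $[0,1]$, and satisfy $h^-\le h\le h^+$ on $J$. Therefore
$$
\EE h(Y)-\EE h(Y+\tz)\le\PP\{Y\notin J\}+\PP\{Y+\tz\notin J\}+\beta+\frac1L\int_0^L(h^+-h^-)\ud z .
$$
By Chebyshev's inequality the two probabilities add up to at most $2\ell^{-2}\Var Y+Q(\ell)$. The difference $h^+(z)-h^-(z)$ is at most the sum of $|h(x+L)-h(x)|$ over $x\in J\cap(z+L\mathbb Z)$. So the last integral is at most the left side of \eqref{per}.
\end{proof}

\section{Implementation of the idea}

\begin{thm}\label{key}
Under the assumptions of Theorem \ref{main}.1, $\ \rho(\tau)\le H(\ka^3\tau)+10\delta$ for all $\tau>0$.
\end{thm}

\begin{proof}
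\textbf{1.} \emph{Preparations.} Put $s=\ka^3\tau$. By \eqref{H} we may assume $s>\delta^3$. Since $c_K\le\min\{1,k\}$, the choice of $b$ gives
\begin{equation}\label{b}
Q(b)\le\EE[\zeta;\zeta>b]\le(1+1/k)Mb^{-k}\le\delta^6,\qquad \sum_{j\ge0}\big(2M(2^jb)^{-k}\big)^{2/3}\le\delta^4 .
\end{equation}
Put $R=b^4$. Let $\Phi$ be the measure with density $(\ka/\ka(F))\min\{F',\oF\}$. It has mass $\ka$, its density is at most $\oF$, and $\Phi\le F$ as measures.

We shall use Poisson thinning. If a measure $\nu\le F$ has mass $m$, then $S_{\tau_1}$ has the law of $\xi_1+\dots+\xi_N$ plus an independent remainder. Here $N$ is Poisson with mean $m\tau_1$, the $\xi_i$ have law $\nu/m$, and all are independent. We also use that $\dist$ does not increase when the same independent summand is added to both arguments.

\medskip\noindent\textbf{2.} \emph{The case $m:=\Phi[0,R]\ge(1-\delta)\ka$: construction.} Split $S_\tau$ into three independent parts with parameters $(1-2\delta)\tau$, $\delta\tau$ and $\delta\tau$. Thin the first part with $\nu=\Phi|_{[0,R]}$. The mean of $N$ is
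$$\lambda=(1-2\delta)m\tau\ge0.72\,\delta^3\ka^{-2}\ge\delta^{-3}.$$
Put $n=\lceil(1-\delta)\lambda\rceil$. Then $\delta^{-2}\le n\le\ka\tau$ and $\PP\{N<n\}\le1/(\delta^2\lambda)\le\delta$.

Let $F_R$ be the restriction of $F$ to $[0,R]$. Since $nR\le\ka R\tau\le\delta\tau$, the second part can be written as $Z_1+\dots+Z_n$ plus an independent remainder, where the $Z_i$ are independent compound Poisson variables with L\'evy measure $RF_R$. Put $Y=\sum_{i\le n}(\xi_i+Z_i)$. Conditioning on $N$ and discarding the unused summands, we get
\begin{equation}\label{near}
\rho(\tau)\le\delta+\dist(Y+S_{\delta\tau},\,Y+\tz+S_{\delta\tau}).
\end{equation}

The role of $Z_i$ is to flatten $\oF$ modulo $L$. The density of $\tz+Z_1$ is
$$q(x)=\PP\{Z_1\le x\}-\PP\{Z_1+\zeta\le x\},$$
with $\zeta$ independent of $Z_1$. To bound the total variation of the function $q$, condition on whether $\zeta\le R$. The event $\zeta>R$ contributes at most $2\oF(R)\le2/R$. On the event $\zeta\le R$, adding $\zeta$ increases the Poisson number of summands of $Z_1$ by one. The weights $p_j$ of a Poisson law with mean $\lambda'$ satisfy
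$$\sum_{j\ge0}|p_j-p_{j-1}|=\sum_{j\ge0}p_j|1-j/\lambda'|\le1/\sqrt{\lambda'}\qquad(p_{-1}=0).$$
So this event contributes at most $F(R)/\sqrt{RF(R)}$. Altogether the variation of $q$ is at most $R^{-1/2}+2/R\le2b^{-2}$. Comparing a Riemann sum with $\int q=1$, we obtain
\begin{equation}\label{flat}
\Big|L\sum_{j\in\mathbb Z}q(x+jL)-1\Big|\le2Lb^{-2}\le2\delta\qquad(0<L\le b,\ x\in\mathbb R).
\end{equation}

\medskip\noindent\textbf{3.} \emph{The same case: estimate.} Let $L\in I=[1/2,b]$. By \eqref{flat}, $\dist_L(Y+\tz)\le\delta$. The density of $\xi_i+Z_i$ is at most $q/m$, so Lemma~\ref{circle} applies with $w=m/(1+2\delta)$. We have
$$
nw^2\ge(1-\delta)^4(1-2\delta)(1+2\delta)^{-2}s\ge e^{-12\delta}s .
$$
By \eqref{H}, $\dist_L(Y)\le H(s)+4\delta$. Thus we may take $\beta=H(s)+5\delta$ in Lemma~\ref{lift}.

Next, $\Var\xi_i\le R^2$ and $\Var Z_i=R\int x^2F_R(\mathrm dx)\le R^2$. Take $\ell=R\sqrt{2\ka\tau/\delta}\ge b$. Then $2\ell^{-2}\Var Y+Q(\ell)\le3\delta$. By \eqref{b}, $\EE[\zeta;\zeta\in I]\ge1/2-\delta^6$, so $F(I)\ge1/(4b)$. With $r=1/2$ and $\sigma=\delta\tau$, the last term in Lemma~\ref{lift} is at most
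$$
6R\sqrt{2\ka b}/\delta\le9b^{-3}/\delta\le\delta .
$$
Now \eqref{near} gives $\rho(\tau)\le H(s)+10\delta$.

\medskip\noindent\textbf{4.} \emph{The case $\Phi(R,\infty)>\delta\ka$.} Here one dyadic piece of $\Phi$ already mixes almost completely. For $j\ge0$ put
$$r_j=2^jR,\qquad I_j=(r_j,2r_j],\qquad m_j=\Phi(I_j),\qquad g_j=2Mr_j^{-k}.$$
By \eqref{b}, $\sum m_j>\delta^{-3}\ka\sum g_j^{2/3}$. Fix $j$ with $m_j>\delta^{-3}\ka g_j^{2/3}$ and put $w=m_j/g_j$. Then
$$
m_j\tau w^2>\delta^{-9}s>\delta^{-6}.
$$
Split $S_\tau$ into two independent copies of $S_{\tau/2}$ and thin the first with $\nu=\Phi|_{I_j}$. For $L\in I_j$, reduction modulo $L$ is injective on $I_j$. Hence $\xi_i/L$ modulo 1 has density at most $L\oF(r_j)/m_j\le1/w$. In particular $w\le1$.

Put $n=\lceil\delta^4m_j\tau\rceil$ and $Y=\xi_1+\dots+\xi_n$. Then
$$n\ge nw^2\ge\delta^{-2},\qquad n\le2\delta^4m_j\tau\le\tfrac12\EE N,\qquad \PP\{N<n\}\le4/\EE N\le\delta .$$
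Lemma~\ref{circle} gives $\dist_L(Y+\tz)\le\dist_L(Y)\le H(\delta^{-2})+\delta\le2\delta$ for $L\in I_j$. Apply Lemma~\ref{lift} with $I=I_j$, $r=r_j$, $\sigma=\tau/2$, $\beta=4\delta$ and $\ell=\frac12r_j\sqrt{n/\delta}\ge b$. Since $\Var Y\le nr_j^2/4$ and $F(I_j)\ge m_j$,
$$
\rho(\tau)\le\delta+4\delta+3\delta+\frac34\sqrt{\frac{2n}{\delta m_j\tau}}\le8\delta+\tfrac32\delta^{3/2}\le9\delta .
$$
This completes the proof in both cases.
\end{proof}

For large times we need an estimate of Fuk--Nagaev type (cf.\ \cite{Nag}). We include its short proof.

\begin{lem}\label{FN}
Assume {\rm(P)} and let $0<\eta<1$. There is $C=C(K,M,\eta)$ such that, for $\tau\ge1$ and $x\ge(1+\eta)\tau$,
$$
\PP\{S_\tau>x\}\le C\tau x^{-K},\qquad\PP\{\tS_\tau>x\}\le Cx^{-k}.
$$
\end{lem}

\begin{proof}
Let $m=\min\{2,(1+K)/2\}$, so that $\EE\zeta^m\le1+mM/(K-m)$. Put $\Lambda=K(1+\eta)/\eta$, $\lambda=\Lambda x^{-1}\log x$ and $y=(m-1)x/(2\Lambda)$. Some summand of $S_\tau$ exceeds $y$ with probability at most $\tau My^{-K}$. Let $S'$ be the sum of the summands not exceeding $y$. Since $e^u-1-u\le u^me^u$ for $u\ge0$,
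$$
\log\EE e^{\lambda S'}-\lambda\tau\le\tau\lambda^me^{\lambda y}\EE\zeta^m\le(\Lambda\log x)^mx^{-(m-1)/2}\EE\zeta^m ,
$$
which is bounded for $x\ge1$. Also $\lambda(x-\tau)\ge K\log x$. Markov's inequality now gives the first bound. For the second, put $x'=x(1+\eta/2)/(1+\eta)$. Then $\PP\{\tS_\tau>x\}\le\PP\{S_\tau>x'\}+Q(x-x')$. Apply the first bound with $\eta/2$, and use $Q(u)\le Mu^{-k}/k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Throughout, $s=\ka^3t$.

\textbf{1.} By \eqref{H} we may assume $s>\delta^3$, so that $t\ge b^{42}$. Take $\tau=(1-3\delta)t$. If $\tS_\tau>t$, then one of three events occurs: the summands of $S_\tau$ not exceeding $b$ add up to more than $\tau+\delta t$; the other summands add up to more than $\delta t$; or $\tz>\delta t$. By the inequalities of Chebyshev and Markov and by \eqref{b},
$$
\PP\{\tS_\tau>t\}\le b/(\delta^2t)+\delta^5+\delta^6\le\delta .
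$$
Also $H((1-3\delta)s)\le H(s)+\delta$ by \eqref{H}. Now apply \eqref{one} and Theorem~\ref{key}.

\medskip
\textbf{2.} The lower bound is in Remark~\ref{red}. Below, ``for small $\ka$'' refers to a threshold that depends only on $K,M,\eps$, as do all constants. By Theorem~\ref{key} and statement~1,
\begin{equation}\label{unif}
\max\{\rho(x),d(x)\}\le H(\ka^3x)+o(1)\quad(\ka\to0),\quad\text{uniformly in }x>0\text{ and }F.
\end{equation}
For any fixed $s_1$ and small $\ka$, this gives $d(t)\le(1+\eps)H(s)$ whenever $s\le s_1$. It therefore suffices to treat $s\ge s_1$, with $s_1$ as large as we wish.

Choose $\eta\in(0,\eps/4]$ with $2\eta M(1-2\eta)^{-K}\le\eps/4$, and take $C$ from Lemma~\ref{FN}. Put
$$
a=(1-3\eta)\gamma\ka^3,\qquad\tau=s_0\ka^{-3},\qquad T=(1+\eta)\tau .
$$
The product $aT$ does not depend on $\ka$ and is at most $(1-2\eta)\gamma s_0$. So we can fix $s_0\ge1$ with $aT\ge1$ and $2H(s_0)e^{aT}<2^{-K-1}$. For small $\ka$, \eqref{unif} gives
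\begin{equation}\label{contr}
2\rho(\tau)e^{aT}\le2^{-K-1}.
\end{equation}

\emph{A rough bound.} We claim that, for a constant $C_1$ and small $\ka$,
\begin{equation}\label{rough}
d(t)\le\psi(t):=e^{2aT}e^{-at}+C_1t^{-k}\qquad(t>0).
\end{equation}
This is trivial for $t\le2T$, and we continue by induction over intervals of length $T$. For $t>2T$, split the integral in \eqref{two} at $T$ and $t/2$. As $d$ is nonincreasing and $t/2\le t-T$, Lemma~\ref{FN} and the induction hypothesis give
$$
d(t)\le2\rho(\tau)\psi(t-T)+2CT^{-k}\psi(t/2)+3C2^kt^{-k}.
$$
The first term is at most $\psi(t)/4$ by \eqref{contr}. Since $aT\ge1$, the second is at most
$$C_2t^{-k}+2^KCT^{-k}C_1t^{-k},\qquad C_2=2Ce^{2aT}\sup_{y>0}y^ke^{-y/2}.$$
Take $C_1=2(C_2+3C2^k)$, and take $\ka$ so small that $2^KCT^{-k}\le1/4$. Then the three terms add up to at most $\psi(t)$, which proves \eqref{rough}.

\emph{The exact coefficient of $Q$.} Fix $\vartheta\in(0,\eta/2]$ with $2C\vartheta\eta^{-K}\le\eps/4$, and let $s\ge s_1\ge1/\vartheta$. Apply \eqref{two} with $\vartheta t$ in place of $\tau$, splitting the integral at $\eta t$ and $(1-\eta)t$:
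\begin{multline}\label{fine}
d(t)\le2\rho(\vartheta t)\,d((1-\eta)t)+2C(\eta t)^{-k}d(\eta t)\\
+\PP\{\tS_{\vartheta t}>(1-\eta)t\}+\PP\{S_{\vartheta t}>(1-\eta)t\}.
\end{multline}
By (P) and Lemma~\ref{FN}, the last two terms add up to at most
$$
Q((1-2\eta)t)+2\PP\{S_{\vartheta t}>\eta t\}\le Q(t)+\big(2\eta M(1-2\eta)^{-K}+2C\vartheta\eta^{-K}\big)t^{-k}\le Q(t)+\tfrac\eps2t^{-k}.
$$
By \eqref{unif}, both $\rho(\vartheta t)$ and $d(\eta t)$ are as small as we wish once $s_1$ is large and $\ka$ is small. The second term of \eqref{fine} is then at most $\frac\eps4t^{-k}$. By \eqref{rough} and \eqref{H}, the first is then at most
$$\tfrac12e^{-(1-4\eta)\gamma s}+\tfrac\eps4t^{-k}\le H((1-\eps)s)+\tfrac\eps4t^{-k}.$$
Adding these estimates proves statement~2.

\medskip
\textbf{3.} Constants now depend on $\alpha,M,\eps$. Condition (P) holds with $K=2$ and with $\max\{1,M\alpha^{-2}\}$ in place of $M$. So \eqref{unif} holds, and again only large $s$ must be considered. Take $\eta=\eps/4$ and define $a,\tau,T$ as above, so that \eqref{contr} holds. For $2a\le\alpha$, convexity gives $\EE e^{2a\zeta}-1\le2aM/\alpha$. Hence
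$$
\EE e^{2a\tS_\tau}=\frac{\EE e^{2a\zeta}-1}{2a}\exp\big(\tau(\EE e^{2a\zeta}-1)\big)\le\frac M\alpha e^{2a\tau M/\alpha}=:C_3^2,
$$
and $C_3$ does not depend on $\ka$. By the Cauchy--Schwarz inequality and Lemma~\ref{FN}, for small $\ka$,
$$
\int e^{ax}|\Delta_\tau|(\mathrm dx)\le2\rho(\tau)e^{aT}+2C_3(CT^{-k})^{1/2}\le\tfrac12 .
$$
Multiply \eqref{two} by $e^{at}$ and take the supremum over a bounded interval $[0,t_0]$. This gives $d(t)\le2C_3e^{-(1-3\eta)\gamma s}$ for all $t\ge0$. For large $s$ the right side is at most $\frac12e^{-(1-\eps)\gamma s}\le H((1-\eps)s)$.
\end{proof}

\begin{rem}
A polynomial bound in closed form is also available. Assume (P), and take $\delta=2^{-K}/22$, $\ka=\min\{\ka(F),b(\delta)^{-15}\}$ and $\tau=H^{-1}(\delta)\ka^{-3}$. Theorem~\ref{key} and \eqref{two} give $d(t)\le2^{-K}d(t/2)+3\PP\{S_\tau>t/4\}+3Q(t/4)$. Multiplying by $t^k$ and taking suprema over bounded intervals, we get
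$d(t)\le6\cdot4^k(\EE S_\tau^k+M/k)\,t^{-k}$.\fin
\end{rem}

\begin{proof}[Proof of Theorem \ref{sharp}]
\textbf{1.} Nearly periodic laws are a familiar obstruction to fast convergence; see \cite{Bax} for discrete time. For small $v>0$, let $F_v$ have an atom of mass $1-v$ at 1 and density 1 on $(0,v/2)\cup(1-v/2,1)$. Its mean is $1-v/2$ and $1-v\le\oF_v\le1$ on $[0,1)$, so $\ka(F_v)\ge v(1-v)$. Choose $v\sim\ka$ with $v(1-v)=\ka$. Rescaling to mean 1 replaces $d(t)$ by $d((1-v/2)t)\ge d(t)$. It is therefore enough to prove the bound for $F_v$ itself, with $\tz$ having density $\oF_v/(1-v/2)$.

\emph{Bounded $s$.} Fix $s>0$ and let $t=s\ka^{-3}$. Let $\omega_i$ be $\zeta_i$ minus its nearest integer. These variables are centred, bounded by $v/2$, and have variance $v^3/12$. Modulo 1, we have $t-B_t=\omega_1+\dots+\omega_{N(t)}$, where $N(t)$ is the number of renewals in $(0,t]$. As $\ka\to0$, $N(t)/t\to1$ in probability by Chebyshev's inequality. Kolmogorov's maximal inequality lets us replace $N(t)$ by $\lfloor t\rfloor$, and Lindeberg's theorem shows that the sum converges in law to $N(0,s/12)$.

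On the other hand, $t-\tz$ modulo 1 converges to the uniform law. Total variation distance is lower semicontinuous under weak convergence, so $\liminf d(s\ka^{-3})\ge H(s)$. Since $d$ is monotone and $H$ is continuous, this is uniform on bounded sets of $s$. This proves the required bound for $s\le s_1$, with any fixed $s_1$.

\emph{Large $s$.} Put $\chi(y)=\EE e^{(2\pi i+y)\zeta}-1$. Then
$$\chi(0)=\frac{\sin\pi v}\pi-v=-\gamma v^3+O(v^5),\qquad\chi'(0)=1+O(v),\qquad|\chi''(y)|\le e\quad(|y|\le1).$$
Thus $\chi(y)=y-\gamma v^3+O(v^4)$ on the circle $|y-\gamma v^3|=v^{7/2}$. By Rouch\'e's theorem there is $z$ near $2\pi i$ with $\EE e^{z\zeta}=1$ and $\operatorname{Re}z\sim\gamma\ka^3$.

Let $D_t\in(0,1]$ be the time from $t$ to the next renewal. The martingale $e^{z\theta_n}$, stopped at the first epoch after $t$, is bounded, so $\EE e^{zD_t}=e^{-zt}$. In the stationary regime $D_t$ has the law of $\tz$, and $\EE e^{z\tz}=(\EE e^{z\zeta}-1)/(z\,\EE\zeta)=0$. The conditional law of $D_t$ given $B_t$ is the same in both regimes. Hence $|e^{-zt}|\le2e^{\operatorname{Re}z}d(t)$. For small $\ka$ and all $t$ we obtain
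$$d(t)\ge\tfrac13e^{-(1+\eps/2)\gamma s},\qquad s=\ka^3t .$$
This exceeds $H((1+\eps)s)$ for $s\ge s_1(\eps)$.

\medskip
\textbf{2.} Put $t_1=H^{-1}(p)\ka^{-3}$ and $t_2=(M/(kp))^{1/k}$, and fix $\eta\in(0,1)$. The ratio $H((1+\eta)x)/H(x)$ is continuous and less than 1 for $x>0$, and tends to 0 as $x\to\infty$. So it is at most $1-c$ for all $x\ge H^{-1}(1/2)/2$, with some $c>0$. Choose $\eps\in(0,c/2]$ such that
$$
(1-\eps)(1+2\eta)\ge1+\eta,\qquad(1+\eps)^K\le M,\qquad 1-c':=(1+\eps k/M)(1+2\eta)^{-k}<1 .
$$
At $t=(1+2\eta)\max\{t_1,t_2\}$, Theorem~\ref{main}.2 gives, for small $\ka$,
$$
d(t)\le(1+\eps)H\big((1+\eta)H^{-1}(p)\big)+(M/k+\eps)t^{-k}.
$$
The second term is at most $(1-c')p$. The first is at most $c'p$ when $p\le p_0$, for some $p_0>0$ independent of $\ka$. When $p\ge p_0$, the first term is at most $(1-c/2)p$, and the second tends to 0 as $\ka\to0$, uniformly in $p$. Thus $t_\ka(p)\le(1+2\eta)\max\{t_1,t_2\}$ for small $\ka$ and all $p\le1/2$.

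Conversely, the law from statement~1 satisfies (P). At $t=t_1/(1+2\eta)$ it has
$$d(t)\ge(1-\eps)H\big(H^{-1}(p)/(1+\eta)\big)\ge\frac{1-\eps}{1-c}\,p>p .$$
So $t_\ka(p)\ge t_1/(1+2\eta)$. Finally, let $\oF(x)=1$ on $[0,x_1)$ and $\oF(x)=M\max\{x,x_2\}^{-K}$ for $x\ge x_1$. Fix a large $x_2$ and choose $x_1\in(0,1)$ so that $\mu=1$. This law satisfies (P) and has $\ka(F)>0$, so it belongs to the class for small $\ka$. It has $d(t)\ge Q(t)=Mt^{-k}/k$ for $t\ge x_2$. If $t_2\ge t_1$ and $\ka$ is small, then $t_2>x_2$, and hence $t_\ka(p)\ge t_2$. Since $\eta$ is arbitrary, the proof is complete.
\end{proof}

\section{Application to queueing theory}

In this section $\mu$ is arbitrary. As in \cite{Z16}, suppose that a cycle is the sum of an idle period $\zeta^{(1)}$ and an independent busy period $\zeta^{(2)}$, with laws $F_1,F_2$ and means $\mu_1,\mu_2$. Let $p_1=\mu_1/\mu$ be the stationary probability that the system is idle. Then
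$$
\ka(F)\ge p_1\ka(F_1).
$$
Indeed, put $\varphi=\min\{F_1',\oF_1/\mu_1\}$ on $[0,\infty)$. The function $\varphi*F_2$ is the density of a component of $F$, so it is at most $F'$ almost everywhere. Also
$$(\varphi*F_2)(x)\le\PP\{\zeta^{(2)}\le x<\zeta\}/\mu_1\le\oF(x)/\mu_1.$$
Thus $p_1\,\varphi*F_2\le\min\{F',\oF/\mu\}$, and it remains to integrate.

If both periods have a finite moment of order $K>1$, then $\zeta/\mu$ satisfies (P) with
$$M=2^{K-1}\mu^{-K}\big(\EE(\zeta^{(1)})^K+\EE(\zeta^{(2)})^K\big).$$
So, whenever $\ka(F_1)>0$, Theorem~\ref{main} and \eqref{reg} bound the distance to stationarity of the queueing process from the idle-period law and moments of the busy period alone. For a system with Poisson input the idle period is exponential and $\ka(F_1)=1$, so one can take $\ka=\min\{p_1,\ka_0\}$. The optimality in Theorem~\ref{sharp} concerns the full class of cycle laws, and a particular queue may converge faster.

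\begin{thebibliography}{99}\small
\bibitem{Bae} A.~Baernstein II, Convolution and rearrangement on the circle, \emph{Complex Variables Theory Appl.} 12 (1989), 33--37.
\bibitem{BCF} J.-B.~Bardet, A.~Christen, J.~Fontbona, Quantitative exponential bounds for the renewal theorem with spread-out distributions, arXiv:1504.06184.
\bibitem{Bax} P.~H.~Baxendale, Renewal theory and computable convergence rates for geometrically ergodic Markov chains, \emph{Ann. Appl. Probab.} 15 (2005), 700--738.
\bibitem{CPU} T.~Cacoullos, V.~Papathanasiou, S.~A.~Utev, Variational inequalities with examples and an application to the central limit theorem, \emph{Ann. Probab.} 22 (1994), 1607--1618.
\bibitem{CGS} L.~H.~Y.~Chen, L.~Goldstein, Q.-M.~Shao, \emph{Normal Approximation by Stein's Method}, Springer, 2011.
\bibitem{CI} M.~Christ, M.~Iliopoulou, Inequalities of Riesz--Sobolev type for compact connected Abelian groups, arXiv:1808.08368.
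\bibitem{JL} T.~Ju\v skevi\v cius, J.~D.~Lee, Small ball probabilities, maximum density and rearrangements, arXiv:1503.09190.
\bibitem{Kal} V.~V.~Kalashnikov, \emph{Topics on Regenerative Processes}, CRC Press, 1994.
\bibitem{KZ} E.~Yu.~Kalimulina, G.~A.~Zverkina, On Lorden's inequality and renewal-type processes with dependent inter-renewal times, arXiv:2501.18329.
\bibitem{Kar79} N.~V.~Kartashov, On the explicit estimates for the power rate of convergence in the renewal theorem, \emph{Teor. Veroyatnost. i Primenen.} 24 (1979), 600--607.
\bibitem{Kar80} N.~V.~Kartashov, A uniform asymptotic renewal theorem, \emph{Teor. Veroyatnost. i Primenen.} 25 (1980), 597--600.
\bibitem{Lin} T.~Lindvall, \emph{Lectures on the Coupling Method}, Wiley, 1992.
\bibitem{MMX} M.~Madiman, J.~Melbourne, P.~Xu, Rogozin's convolution inequality for locally compact groups, arXiv:1705.00642.
\bibitem{Nag} S.~V.~Nagaev, Large deviations of sums of independent random variables, \emph{Ann. Probab.} 7 (1979), 745--789.
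\bibitem{Rog76} B.~A.~Rogozin, Asymptotics of renewal functions, \emph{Teor. Veroyatnost. i Primenen.} 21 (1976), 689--706.
\bibitem{Rog87} B.~A.~Rogozin, An estimate for the maximum of the convolution of bounded densities, \emph{Teor. Veroyatnost. i Primenen.} 32 (1987), 53--61.
\bibitem{Tho} H.~Thorisson, \emph{Coupling, Stationarity, and Regeneration}, Springer, 2000.
\bibitem{Z16} G.~A.~Zverkina, On strong bounds of rate of convergence for regenerative processes, arXiv:1608.02243.
\bibitem{Z17} G.~A.~Zverkina, Lorden's inequality and coupling method for backward renewal process, arXiv:1706.00922.
\end{thebibliography}

\end{document}
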